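# Tuning multiple ridge penalties with limited computation: low-degree lower bounds and a matching oracle inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

When fitted models are Lipschitz in $J$ penalty parameters, the global minimizer of the validation loss pays a near-parametric price of order $J\log n/n_V$. We study how much of this guarantee survives under limited computation, for additive models with one ridge penalty per component. Let $n_T$ and $n_V$ be the training and validation sizes, with sum $n$. For even $J=o(n_V/\log n)$, we construct ill-conditioned Gaussian linear models on which the global minimizer is consistent, while any consistent estimator solves an explicit testing problem. Polynomials of degree $k\le J/(64\log n)$ cannot solve that problem when $kn\ll Jn_T$. We also prove a statistical query lower bound for prediction. Conversely, for any design, sub-Gaussian errors and $k\le\min(J,n_T)$, semidefinite programs of size $(n+J)^{O(k)}$ attain a sharp oracle inequality over the validation covariates at the price $Jn_T/(kn_V)$. For $n_T\le n_V$, the bounds meet at $kn_V\asymp Jn_T$. The lower bounds concern restricted models of computation, not all algorithms.

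**Keywords:** Regression, Validation, Regularization, Computational lower bounds

## 1 Introduction

Consider a response $y$ and predictors $x$ related by

$$y=g^*(x)+\epsilon, \tag{1}$$

where the error has conditional mean zero. We split $n$ observations into a training set $T$ of size $n_T$ and a validation set $V$ of size $n_V$. Write $\|h\|_V^2=n_V^{-1}\sum_{i\in V}h(x_i)^2$, and define $\|\cdot\|_T$ and $\langle\cdot,\cdot\rangle_V$ likewise. The population $L_2$ norm is $\|\cdot\|$ and the Euclidean norm is $\|\cdot\|_2$.

An additive model is commonly fitted with a separate penalty parameter for each component:

$$\hat g(\cdot|\lambda)=\sum_{j=1}^J\hat g_j,\qquad (\hat g_j)_{j=1}^J=\arg\min_{g_j\in\mathcal H_j}\Big\|y-\sum_{j=1}^Jg_j\Big\|_T^2+\sum_{j=1}^J\lambda_j\|g_j\|_{\mathcal H_j}^2 . \tag{2}$$

Here $\mathcal H_j$ is a Hilbert space with reproducing kernel $K_j$. The basic example is linear regression with $J$ groups of predictors and penalty $\sum_j\lambda_j\|\theta^{(j)}\|_2^2$.

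Feng & Simon (2016, 2020) analyze the vector $\hat\lambda$ that minimizes $\|y-\hat g(\cdot|\lambda)\|_V$ over a box $\Lambda$. When the side of the box and the Lipschitz constant of the fit in $\lambda$ are polynomial in $n$, their published bound gives

$$\|\hat g(\cdot|\hat\lambda)-g^*\|_V\le\min_{\lambda\in\Lambda}\|\hat g(\cdot|\lambda)-g^*\|_V+O_p\Big(\sqrt{J\log n/n_V}\Big). \tag{3}$$

Thus $J$ may grow quickly with $n$. The caveat they emphasize is that $\hat\lambda$ is a global minimizer of a nonconvex function, and they ask what can be said about local minima. More generally, one would like (3) for any estimator that can be computed efficiently.

Earlier work treats the statistical and computational sides separately. Balcan et al. (2022) and Nguyen & Nguyen (2026) bound the sample complexity of tuning across problem instances. Bellec & Yang (2020) show that aggregation tunes a single Tikhonov penalty at a parametric price. Stephenson et al. (2021) show that the cross-validation loss of ridge regression need not be quasiconvex, and Sharma (2026) studies the worst-case hardness of tuning, including for the lasso. Hardness of minimizing a loss does not rule out (3), since an estimator need not return a value of $\lambda$. Lower bounds that allow such *improper* estimators are known for sparse regression (Buhai et al. 2024, Kelner et al. 2024). They do not determine how much validation data is needed to tune (2).

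This paper locates that amount at $Jn_T/k$, where $n^{O(k)}$ is the computational budget. The lower bound is in the low-degree polynomial framework, and the upper bound is an explicit relaxation. In particular, the price of efficient tuning grows with the size of the *training* set. For an equal split, the bounds already separate efficient tuning from (3) when $J$ is polylogarithmic in $n$.

Several of our tools are borrowed. Turning a negatively spiked covariance into a regression problem is the idea of Buhai et al. (2024) and Kelner et al. (2024). The low-degree expansion for such covariances is due to Bandeira et al. (2020). Our query argument follows Feldman et al. (2017) and Brennan et al. (2021). The upper bound uses the sum-of-squares hierarchy (Lasserre 2001, Parrilo 2003) in the spirit of Chandrasekaran & Jordan (2013) and Barak & Moitra (2016). Its dimension count resembles those of Johnston et al. (2023) and of Hsieh & Kothari (2022), who obtain a tradeoff of the same shape for refuting random quadratic systems. The new steps are a ridge problem whose tuning hides a rank-one matrix with nearly $Jn_T$ entries, and a bound for the relaxation that holds with noise and for every design.

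Section 2 states the lower bounds and the oracle inequalities. Section 3 constructs the hard regression problem. Section 4 discusses the scope of the results, and Section 5 contains the remaining proofs.

## 2 Main Result

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### 2.1 Lower Bounds

In this subsection $n\to\infty$, and the other integers depend on $n$.

**Condition 1.** *The number of penalty parameters $J=2m$ is even, $J\log n=o(n_V)$, and $s$ is a positive integer with*
$$r_n:=\frac{s}{n_T}+\frac{n_T}{sJ}\to0 .$$

Fix a known sequence $j_1,\dots,j_s\in\{1,\dots,m\}$. To a *key* $u\in\{\pm1\}^m$ we attach

$$v_0=1,\qquad v_i=v_{i-1}u_{j_i},\qquad W_u=(v_iu_j)_{1\le i\le s,\,1\le j\le m}. \tag{4}$$

We view $s\times m$ matrices as vectors in $\mathbb R^{sm}$.

**Definition 1.** *The hidden matrix problem is to test $Q$ against $P$ from $n$ matrices. Under $Q$ they are independent $N(0,I)$. Under $P$, a key $u$ is drawn uniformly, and the matrices are then independent with law*
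$$P_u=N\Big(0,\;I-\frac{W_uW_u^\top}{1+sm}\Big).$$

**Theorem 1.** *Suppose Condition 1 holds. Then there are a sequence $j_1,\dots,j_s$ and linear models indexed by $u$, with Gaussian designs, at most $n^2$ predictors in $J$ groups, and $N(0,1)$ errors, such that the following hold for large $n$.*

*(a) On $\Lambda=[1,n^{14}]^J$ the fits (2) are Lipschitz in $\lambda$ with constant $O_p(n^{15})$. Uniformly in $u$,*
$$\|\hat g(\cdot|\hat\lambda)-g^*\|_V^2+\|\hat g(\cdot|\hat\lambda)-g^*\|^2=O_p\Big(r_n+\frac{J\log n}{n_V}\Big)=o_p(1).$$

*(b) Let $\hat g$ be any estimator such that $\|\hat g-g^*\|_V\le1/4$ with probability at least $\beta$ when $u$ is uniform. One call to $\hat g$ and polynomially many further operations give a test for the hidden matrix problem with size $o(1)$ and power at least $\beta-o(1)$.*

*(c) If $1\le k\le J/(64\log n)$ and $kn\le c\,sJ$, then every polynomial $f$ of degree at most $k$ in the entries of the $n$ matrices satisfies*
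$$|E_Pf-E_Qf|\le C\sqrt{\frac{kn}{sJ}}\;\sqrt{\operatorname{Var}_Qf}.$$

The integer $s$ can be eliminated. Suppose $a_n=kn/(Jn_T)\to0$ and take $s=\lceil n_T\sqrt{a_n}\rceil$. Then $r_n$ and $kn/(sJ)$ are both $O(\sqrt{a_n})$. So for $k$ in the stated range and

$$kn=o(Jn_T), \tag{5}$$

any oracle inequality with a constant leading factor and a vanishing remainder solves a testing problem on which degree-$k$ polynomials have vanishing advantage. Degree $k$ is a standard proxy for running time $n^{O(k)}$, up to logarithmic factors in $k$ (Kunisky et al. 2019).

Our second lower bound applies to estimation directly. A *statistical query algorithm with sample size $n$* sees the distribution only through adaptively chosen functions $\phi(x,y)\in[0,1]$. If $p=E\phi$, it may be given any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. This is the VSTAT model of Feldman et al. (2017). The algorithm may output any measurable function.

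**Theorem 2.** *Consider the models of Theorem 1, with $u$ uniform and $n$ large. Suppose $1\le k\le J/(64\log n)$ and $k^2n\le c\,sJ$. Then there is a valid rule for answering queries under which the output $\hat g$ of any algorithm making $q$ queries satisfies*
$$\Pr\big(\|\hat g-g^*\|^2\le1/4\big)\le(q+1)2^{1-k}.$$

For example, take an equal split, $J\asymp\log^3n$ and $k\asymp\log^{5/4}n$. Choose $s$ as above, with $k^2$ in place of $k$. The price of tuning in (3) is then $\log^4n/n$ and the global minimizer is consistent. Yet no algorithm with polynomially many queries is consistent.

### 2.2 A Matching Oracle Inequality

The stationarity conditions for (2) give

$$\hat g(\cdot|\lambda)=\sum_{j=1}^J\sum_{i\in T}\mu_j\alpha_iK_j(x_i,\cdot), \tag{6}$$

where $\mu_j=1/\lambda_j$ and $n_T\alpha_i$ is the $i$th training residual. We discard the dependence of $\alpha$ on $\mu$. Given $N$ covariate values, let $\mathcal F\subset\mathbb R^N$ be the set of evaluations of (6) at those values, as $\mu\in\mathbb R^J$ and $\alpha\in\mathbb R^{n_T}$ vary freely.

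**Definition 2.** *A level-$k$ pseudo-expectation is a linear functional $\tilde E$ on polynomials in $z\in\mathbb R^N$ of degree at most $4k$ such that $\tilde E1=1$, $\tilde Ef^2\ge0$ whenever $\deg f\le2k$, and $\tilde Ef=0$ whenever $f$ vanishes on $\mathcal F$.*

The vanishing polynomials are found by substituting (6) and solving linear equations. Now take the $N=n_V$ validation covariates. Call $\tau$ *feasible* if some level-$k$ pseudo-expectation satisfies

$$\tilde E\big[f^2\,(\tau-\|z-y\|_2^2)\big]\ge0\quad\text{for all }f\text{ of degree at most }2k-1 . \tag{7}$$

This is a semidefinite program of size $(n+J)^{O(k)}$. We measure computation by the size of such programs and treat their solutions as exact.

Let $\sigma$ be the noise bound in Theorem 3 below. Bisection on $[0,\|y\|_2^2]$ finds a feasible $\tau$ within $\sigma^2$ of the infimum in $O(\log(2+\|y\|_2/\sigma))$ steps. The estimator $\hat g_k$ has fitted values $\tilde Ez$, for a corresponding $\tilde E$.

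**Theorem 3.** *Fix $T$ and the validation covariates. Suppose the validation errors are independent and centered, with $E\epsilon_i^{2l}\le l!\,\sigma^{2l}$ for all $l\ge1$. Suppose $1\le k\le\min(J,n_T)$. Then for every $t>1$, with probability at least $1-t^{-2k}$,*
$$\|\hat g_k-g^*\|_V\le\inf_{\lambda\in(0,\infty)^J}\|\hat g(\cdot|\lambda)-g^*\|_V+36\,t\,\sigma\sqrt{\frac{Jn_T}{k\,n_V}} .$$

This is (3) with $Jn_T/k$ in place of $J\log n$. It needs no Lipschitz condition, no restriction on the range of $\lambda$, and no assumption on the design. Its remainder vanishes when $kn_V\gg Jn_T$. For $n_T\le n_V$, this is the threshold in (5), with no logarithmic gap.

For bounded data, the relaxation also predicts at a new point $x$, at a slower rate. Let $N_0=\lfloor n_V/2\rfloor\ge1$. Form $\mathcal F\subset\mathbb R^{2N_0}$ from the first $2N_0-1$ validation covariates followed by $x$. Let $\mathcal K$ be the closure of the set of vectors $\tilde Ez\in[-B,B]^{2N_0}$ for which $\tilde E\|z\|_2^{2k}\le(2N_0B^2)^k$. Minimize the squared error on the first $N_0$ observations over $\mathcal K$, breaking ties by least norm. Let $\bar g_k(x)$ be the last coordinate of the minimizer.

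**Theorem 4.** *Suppose the observations are i.i.d. with $|y|\le B$. Suppose $1\le k\le\min(J,n_T)$. Then*
$$E\big[\|\bar g_k-g^*\|^2\mid T\big]\le\inf_{\lambda:\,\|\hat g(\cdot|\lambda)\|_\infty\le B}\|\hat g(\cdot|\lambda)-g^*\|^2+CB^2\sqrt{\frac{Jn_T}{k\,n_V}} .$$

## 3 Hiding a rank-one matrix in $\hat g(\cdot|\lambda)$

By (6), a fit is linear in the rank-one matrix $\alpha\mu^\top$. Our example makes this matrix act as $W_u$. The penalty parameters select $u$, and the training problem itself carries out the recursion (4) that produces $v$. Thus $J$ parameters move the fit through $sm$ dimensions.

### 3.1 The Model

Let $G\sim P_u$. Its density relative to $N(0,I)$ is

$$\ell_u(G)=\sqrt{1+sm}\,\exp\big(-\langle W_u,G\rangle^2/2\big). \tag{8}$$

Put $\eta=-G_{1j_1}$, and let $G'$ be $G$ with this entry set to zero. The $(1,j_1)$ entry of $W_u$ is always $1$, so $\langle W_u,G\rangle=\langle W_u,G'\rangle-\eta$. It follows that

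$$\eta\mid G'\sim N(h,1/2),\qquad h:=\tfrac12\langle W_u,G'\rangle,\qquad Eh^2=\tfrac12-\tfrac1{1+sm}. \tag{9}$$

Let $\zeta_0,\dots,\zeta_{s-1},\xi_1,\dots,\xi_s,\omega$ be further independent standard normals. Set $\zeta_s=0$ and $M=n^7$. The $J$ groups are indexed by pairs $(j,b)$ with $1\le j\le m$ and $b=\pm1$. For $1\le i\le s$, the predictors are

$$
\begin{aligned}
x^{\rm link}_{i,b}&=M(b\,\zeta_{i-1}-\zeta_i-\xi_i)&&\text{in group }(j_i,b),\\
x^{\rm leaf}_{i,j,b}&=M\xi_i+\tfrac m2\,b\,G'_{ij}&&\text{in group }(j,b).
\end{aligned} \tag{10}
$$

There are $2s(m+1)\le n^2$ of them. The response is

$$y=M\zeta_0+\eta+\omega/\sqrt2 . \tag{11}$$

The formulas (10) and (11) do not involve $u$.

Call the groups $(j,u_j)$ *active*. Let $\theta^*$ equal $v_i$ on the active link with index $i$, equal $v_i/m$ on each active leaf with index $i$, and vanish elsewhere. Since $v_iu_{j_i}=v_{i-1}$, the links telescope:

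$$x^\top\theta^*=M\sum_i(v_{i-1}\zeta_{i-1}-v_i\zeta_i-v_i\xi_i)+M\sum_iv_i\xi_i+h=M\zeta_0+h .$$

By (9), the error $y-x^\top\theta^*=(\eta-h)+\omega/\sqrt2$ is $N(0,1)$ and independent of $x$. So this is a Gaussian linear model with $g^*(x)=x^\top\theta^*$.

### 3.2 Properties of the Model

The first lemma says that the right penalty parameters give an accurate fit, although the active predictors far outnumber the training observations.

**Lemma 1.** *Suppose Condition 1 holds. Let $\lambda^u$ equal $1$ on the active groups and $M^2$ on the others. Uniformly in $u$ and in $j_1,\dots,j_s$,*
$$\|\hat g(\cdot|\lambda^u)-g^*\|^2=O_p(r_n).$$

The second says that independent keys give nearly orthogonal matrices. For independent uniform keys $u,u'$, put

$$\gamma=\frac{\langle W_u,W_{u'}\rangle}{1+sm},\qquad \kappa=(1-\gamma^2)^{-1/2}-1 .$$

**Lemma 2.** *Suppose Condition 1 holds and $n$ is large. There is a sequence $j_1,\dots,j_s$ such that, for all integers $1\le d\le J/(64\log n)$,*
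$$(E\kappa^d)^{1/d}\le\frac{Cd^2}{sJ}.$$

We use this sequence in Theorems 1 and 2. The reduction is short enough to give here. It uses the familiar device of splitting a Gaussian response into independent parts by adding and subtracting noise (see Rasines & Young 2023).

*Proof of Theorem 1(b).* Given $n$ matrices, generate a regression sample by (10) and (11), and run the estimator. On the validation set form
$$\hat h=\hat g-M\zeta_0,\qquad y'=\eta-\sqrt2\,\omega.$$
Reject $Q$ if $\langle\hat h,y'\rangle_V>\|\hat h\|_V/20$.

Under $Q$, the variable $\eta$ is independent of $G'$, and $y'$ is uncorrelated with $\eta+\omega/\sqrt2$. So the $y'_i$ are i.i.d. $N(0,3)$ and independent of $\hat h$. The size is at most $\Pr(N(0,3/n_V)>1/20)\to0$.

Under $P$, (9) gives $\|h\|_V^2\to1/2$, $\langle h,y'\rangle_V\to1/2$ and $\|y'\|_V^2\to3$ in probability. On the event $\|\hat h-h\|_V=\|\hat g-g^*\|_V\le1/4$, we therefore have
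$$\langle\hat h,y'\rangle_V\ge\tfrac12-\tfrac{\sqrt3}4-o_p(1),\qquad\|\hat h\|_V\le\tfrac1{\sqrt2}+\tfrac14+o_p(1).$$
The first constant exceeds $0.06$ and the second is below $1$. So the power is at least $\beta-o(1)$. $\square$

## 4 Discussion

Inequality (3) says that each penalty parameter costs about as much as one model parameter. In the low-degree framework, an efficient procedure must instead pay for about $n_T$ model parameters per penalty parameter, in the worst case. A budget of $n^{O(k)}$ divides this cost by $k$. For an equal split, the lower bound extends to degree $J/(64\log n)$, while grid search takes time $e^{O(J\log n)}$.

Theorem 1(b) applies to gradient descent, Bayesian optimization and every other way of searching $\Lambda$. Proving (3) for a polynomial-time local search would therefore give a polynomial-time test for the hidden matrix problem. We have not proved that no such test exists. Low-degree bounds are evidence for that claim, but they are known to mislead in some nearly noiseless problems (Zadik et al. 2022).

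There are three further limits. Our designs are singular and have polynomially large signal variance. The assumptions behind (3) allow this, but well-conditioned designs may be easier. Also, our bounds match on the validation size at which the remainder starts to vanish, and we do not claim that the rates beyond that point are optimal. Finally, the estimators of Section 2.2 do not return a value of $\lambda$, and requiring one may cost more.

## 5 The Proof

### Proof of Lemma 1

Take $n$ large enough that $32s\le n_T\le sm/32$ and $J\le n$. Write (10) as $x=M\Gamma^\top(\zeta,\xi)+x'$, where $\Gamma$ has $2s$ rows. The vector $x'$ is independent of $(\zeta,\xi)$. It is the image of a standard Gaussian vector in $\mathbb R^{sm}$ under a linear map of norm at most $m$. Hence

$$E(x^\top\theta)^2\le M^2\|\Gamma\theta\|_2^2+m^2\|\theta\|_2^2 . \tag{12}$$

The training design is $X=MZ\Gamma+X'$, where $Z$ is an $n_T\times2s$ standard Gaussian matrix.

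*The design.* The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ all lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek 2001). So with probability tending to one, $Z$ has least singular value at least $\sqrt{n_T}/2$, and $X'$ has operator norm at most $2m\sqrt{sm}$. On this event, for all $\theta$,

$$M\|\Gamma\theta\|_2\le\frac2{\sqrt{n_T}}\big(\|X\theta\|_2+2m\sqrt{sm}\,\|\theta\|_2\big). \tag{13}$$

Let $U$ be the space of vectors $(\theta_{ij})$ supported on the active leaves, with $\theta_{1j_1}=0$ and $\sum_j\theta_{ij}=0$ for every $i$. Its dimension is $s(m-1)-1\ge sm/2$. For $\theta\in U$,
$$x^\top\theta=\frac m2\sum_{i,j}u_j\theta_{ij}G_{ij},$$
and the matrix $(u_j\theta_{ij})$ is orthogonal to $W_u$. Thus $X$ restricted to $U$ is $m/2$ times a standard Gaussian matrix. With probability tending to one, every $w\in\mathbb R^{n_T}$ can therefore be written as

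$$w=X\theta_w,\qquad\theta_w\in U,\qquad\|\theta_w\|_2\le\frac{6\|w\|_2}{m\sqrt{sm}} . \tag{14}$$

Fix a design satisfying (13) and (14). Let $D\succeq I$ be the diagonal penalty matrix of $\lambda^u$, and put $\Theta=(X^\top X+n_TD)^{-1}X^\top$. The coefficient error is $\Theta\epsilon+\Delta$, where $\Delta=\Theta X\theta^*-\theta^*$.

*Variance.* The vector $\Theta w$ minimizes $\|w-X\theta\|_2^2/n_T+\theta^\top D\theta$. Comparison with $\theta_w$ gives $\|\Theta w\|_2\le\|\theta_w\|_2$. Also $\|X\Theta w\|_2\le\|w\|_2$.

By (13) and (14), the matrix $M\Gamma\Theta$ has operator norm at most $26/\sqrt{n_T}$. Its rank is at most $2s$. So at $\theta=\Theta\epsilon$, the right side of (12) has expectation at most
$$2\cdot26^2\frac s{n_T}+36\frac{n_T}{sm}\le Cr_n .$$

*Bias.* Let $a\in\mathbb R^{2s}$ have coordinates $\zeta_i=v_i(s-i)(1+1/m)$ and $\xi_i=v_i/m$. Substitution in (10) shows that $\Gamma^\top a$ equals $\theta^*$ on all active coordinates. The entries of $a$ and $\Gamma^\top a$ are at most $5s$ in absolute value, so both vectors have norm at most $n^2$.

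The normal equations read $(X^\top X/n_T+D)\Delta=-D\theta^*=-\theta^*$. Writing $\Delta_0$ for the inactive part of $\Delta$, we get
$$\mathcal E^2:=\frac{\|X\Delta\|_2^2}{n_T}+\Delta^\top D\Delta=-\langle\theta^*,\Delta\rangle\le n^2\big(\|\Gamma\Delta\|_2+\|\Delta_0\|_2\big).$$
By the definition of $\mathcal E$, we have $\|\Delta\|_2\le\mathcal E$ and $\|\Delta_0\|_2\le\mathcal E/M$. By (13),
$$M\|\Gamma\Delta\|_2\le(2+m^{3/2})\mathcal E\le n^2\mathcal E.$$
Hence $\mathcal E\le2n^4/M$. At $\theta=\Delta$, the right side of (12) is at most $2n^4\mathcal E^2\le8/n^2\le r_n$. Markov's inequality completes the proof. $\square$

### Proof of Lemma 2

Draw $j_1,\dots,j_s$ independently and uniformly. Put $\chi_j=u_ju_j'$ and $\pi_i=\prod_{l\le i}\chi_{j_l}$. Then
$$\langle W_u,W_{u'}\rangle=S_1S_2,\qquad S_1=\sum_{j=1}^m\chi_j,\qquad S_2=\sum_{i=1}^s\pi_i .$$

Fix $\chi$ such that $\bar\chi=S_1/m$ lies in $[-1/2,1/2]$. The conditional mean of $S_2$ is $\sum_{i=1}^s\bar\chi^i\in[-1,1]$. Revealing $j_i$ changes the conditional mean by
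$$(\pi_i-\bar\chi\pi_{i-1})(1+\bar\chi+\dots+\bar\chi^{s-i}),$$
which is at most $3$ in absolute value. Azuma's inequality gives $E[S_2^{2d}\mid\chi]\le(Cds)^d$. For such $\chi$ we have $\gamma^2\le1/4$, so $\kappa\le\gamma^2$. Also $ES_1^{2d}\le(2dm)^d$.

The remaining $\chi$ have probability at most $2e^{-m/8}$, and $\kappa\le sm$ always. Therefore
$$E\kappa^d\le\Big(\frac{Cd^2}{sm}\Big)^d+2e^{-m/8}(sm)^d .$$
Since $sm\le n^2$ and $d\le m/(32\log n)$, the last term is at most $2(sm)^{-d}$.

This bounds the average over sequences. By Markov's inequality, the fraction of sequences that exceed $4^d$ times the bound is at most $4^{-d}$. As $\sum_{d\ge1}4^{-d}<1$, one sequence works for every $d$. $\square$

### Proof of Theorem 1(a)

For $\lambda,\lambda'\in\Lambda$ with penalty matrices $D,D'$,
$$\hat\theta(\lambda)-\hat\theta(\lambda')=(X^\top X/n_T+D)^{-1}(D'-D)\hat\theta(\lambda').$$
Since $D,D'\succeq I$, this has norm at most $\|\lambda-\lambda'\|_\infty\|y\|_T$. Now $\|y\|_T=O_p(n^7)$ and $E\|x\|_2^2\le4n^{16}$. So the Lipschitz constant is $O_p(n^{15})$ in both $\|\cdot\|$ and $\|\cdot\|_V$.

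Take a grid in $\Lambda$ of mesh $n^{-16}$, which has $e^{O(J\log n)}$ points. Let $d_\lambda=\hat g(\cdot|\lambda)-g^*$ and $\delta^2=CJ\log n/n_V$. Given $T$, each $d_\lambda(x)$ is a centered Gaussian variable. Gaussian and chi-square tail bounds, with $J\log n=o(n_V)$, show that with probability tending to one every grid point satisfies
$$\|d_\lambda\|\le2\|d_\lambda\|_V,\qquad|\langle\epsilon,d_\lambda\rangle_V|\le\delta\|d_\lambda\|_V .$$
By the Lipschitz bound, both inequalities extend to $\Lambda$ with an additive $O_p(1/n)$. The definition of $\hat\lambda$ then gives
$$\|d_{\hat\lambda}\|_V^2\le\|d_{\lambda^u}\|_V^2+2\delta\big(\|d_{\hat\lambda}\|_V+\|d_{\lambda^u}\|_V\big)+O_p(1/n).$$
Lemma 1 and Markov's inequality give $\|d_{\lambda^u}\|_V^2=O_p(r_n)$, and the claim follows. $\square$

### Proof of Theorem 1(c)

Let $w,w'$ be unit vectors and $b,b'\in[0,1)$. Let $\ell,\ell'$ be the densities of $N(0,I-bww^\top)$ and $N(0,I-b'w'w'^\top)$ relative to $N(0,I)$. A two-dimensional Gaussian integral gives

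$$E_Q[\ell\ell']=\big(1-bb'\langle w,w'\rangle^2\big)^{-1/2}. \tag{15}$$

Let $L=dP/dQ$, and let $L_d$ be its Hermite component of degree $d$. The Ornstein–Uhlenbeck operator with parameter $\rho\in(0,1)$ multiplies $L_d$ by $\rho^d$. It also maps the density with spike $b'$ to the one with spike $\rho^2b'$. Applying (15) to each of the $n$ matrices yields
$$\sum_{d\ge0}\rho^dE_QL_d^2=E(1-\rho^2\gamma^2)^{-n/2}.$$

So the odd components vanish. Using $\gamma^2\le2\kappa$ and Lemma 2, for $1\le d\le k/2$ we get
$$E_QL_{2d}^2=\binom{n/2+d-1}{d}E\gamma^{2d}\le\Big(\frac{en}d\Big)^d\Big(\frac{Cd^2}{sJ}\Big)^d\le\Big(\frac{Ckn}{sJ}\Big)^d .$$
If $c$ is small, these terms sum to at most $Ckn/(sJ)$. For $\deg f\le k$,
$$E_Pf-E_Qf=E_Q\Big[(f-E_Qf)\sum_{d=1}^kL_d\Big],$$
and Cauchy–Schwarz completes the proof. $\square$

### Proof of Theorem 2

For a query $\phi$, let $p_u$ be its mean under key $u$. Let $p_0$ be its mean when (10) and (11) are applied to $G\sim N(0,I)$. Answer $p_0$ if this is valid. Otherwise answer $p_u$, and call $u$ *exceptional* for $\phi$. If $p_0\in\{0,1\}$, absolute continuity shows that no key is exceptional.

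For an exceptional key,
$$p_0(1-p_0)\le p_u(1-p_u)+|p_u-p_0|\le2n(p_u-p_0)^2 .$$
Let $A$ be the set of exceptional keys with $p_u>p_0$, and let $a=\Pr(u\in A)$. Under the null, $\phi$ has variance at most $p_0(1-p_0)$. By (15), $E_Q[(\ell_u-1)(\ell_{u'}-1)]=\kappa$. Cauchy–Schwarz, Hölder's inequality and Lemma 2 now give
$$\frac{a^2}{2n}\le E_Q\big(E_u[1_A(u)(\ell_u-1)]\big)^2=E\big[1_A(u)1_A(u')\kappa\big]\le a^{2-2/k}\,\frac{Ck^2}{sJ}.$$
For small $c$ this forces $a\le2^{-k}$. The same holds for $p_u<p_0$. So at most a fraction $2^{1-k}$ of the keys is exceptional for any one query.

Fix the algorithm's random choices and run it with all answers equal to $p_0$. This determines its queries and an output $\hat g$, none of which depend on $u$. Append the query $\phi=1\{|y-\hat g(x)|\le1\}$. Outside a fraction $(q+1)2^{1-k}$ of keys, the real run outputs $\hat g$ and the key is not exceptional for this last query. For those keys, $|p_u-p_0|\le n^{-1/2}$.

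Under the null, $y-M\zeta_0$ is $N(0,3/2)$ and independent of $(x,\zeta_0)$. Hence $p_0\le\Pr(|N(0,3/2)|\le1)<0.59$.

The function $\psi(t)=\Pr(|N(t,1)|\le1)$ has $\psi(0)>0.68$, $\psi'(0)=0$ and $|\psi''|\le1/2$. Hence $p_u\ge0.68-\|\hat g-g^*\|^2/4$. If $\|\hat g-g^*\|^2\le1/4$, then $p_u-p_0>0.02$, which is impossible for large $n$. $\square$

### A bound for pseudo-expectations

Fix $z^\circ\in\mathbb R^N$ and put $\Delta=z-z^\circ$. For a level-$k$ pseudo-expectation and an affine function $f$, write
$$[f]=(\tilde Ef^{2k})^{1/2k},\qquad R=(\tilde E\|\Delta\|_2^{2k})^{1/2k}.$$
We use three elementary facts.

1. The map $f\mapsto[f]$ is a seminorm. Indeed, $\tilde Ef^{2k}$ is even, homogeneous and nonnegative. It is convex because its second derivative in direction $f_1$ is a positive multiple of $\tilde E(f^{k-1}f_1)^2$.
2. We have $|\tilde Ef|\le[f]$. Indeed, $t^{2k}$ minus any of its tangent lines is a nonnegative univariate polynomial, hence a sum of squares.
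3. For any real tensor $H$ of order $k$, $\tilde E\langle H,\Delta^{\otimes k}\rangle^2\le\|H\|_2^2R^{2k}$. This follows from Lagrange's identity.

**Lemma 3.** *Suppose $1\le k\le\min(J,n_T)$. There is a seminorm $\Phi\le\|\cdot\|_2$ on $\mathbb R^N$, depending only on $\mathcal F$, $z^\circ$ and $k$, such that $[\langle w,\Delta\rangle]\le\Phi(w)R$ for all $w$ and all level-$k$ pseudo-expectations. For $\epsilon$ as in Theorem 3,*
$$\big(E\Phi(\epsilon)^{2k}\big)^{1/2k}\le2e\pi\sigma\sqrt{Jn_T/k}.$$

*Proof.* Let $\Phi(w)$ be the supremum of $[\langle w,\Delta\rangle]/R$ over pseudo-expectations with $R>0$, or zero if there are none. The first assertion follows from facts 1 and 3.

Let $\mathcal S$ be the span of $\{(z-z^\circ)^{\otimes k}:z\in\mathcal F\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal S$. By (6), $(z-z^\circ)^{\otimes k}$ is a tensor-valued polynomial of degree at most $k$ in $\mu$ and at most $k$ in $\alpha$. Counting monomials gives

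$$\dim\mathcal S\le\binom{J+k}k\binom{n_T+k}k\le\Big(\frac{4e^2Jn_T}{k^2}\Big)^k. \tag{16}$$

Extend $\Pi$ linearly and $\langle\cdot,\cdot\rangle$ bilinearly to complex tensors. For $w\in\mathbb C^N$,
$$\tilde E\langle\operatorname{Re}w,\Delta\rangle^{2k}\le\tilde E|\langle w,\Delta\rangle|^{2k}=\tilde E|\langle\Pi w^{\otimes k},\Delta^{\otimes k}\rangle|^2\le\|\Pi w^{\otimes k}\|_2^2\,R^{2k}.$$
The first step is a binomial expansion into squares. The second holds because the two polynomials agree on $\mathcal F$. The third is fact 3, applied to real and imaginary parts. Thus

$$\Phi(\operatorname{Re}w)^{2k}\le\|\Pi w^{\otimes k}\|_2^2 . \tag{17}$$

Take $w_i=\epsilon_i\exp(\sqrt{-1}\,\varphi_i)$ with independent uniform angles $\varphi_i$. Distinct monomials in $w$ are then orthogonal. For a symmetric unit tensor $H$, with entries indexed by multi-indices $\nu$,
$$E|\langle H,w^{\otimes k}\rangle|^2=\sum_{|\nu|=k}\Big(\frac{k!}{\nu!}\Big)^2H_\nu^2\prod_iE\epsilon_i^{2\nu_i}\le k!\,\sigma^{2k}\sum_{|\nu|=k}\frac{k!}{\nu!}H_\nu^2=k!\,\sigma^{2k}.$$
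Summing over an orthonormal basis of $\mathcal S$ gives $E\|\Pi w^{\otimes k}\|_2^2\le k!\,\sigma^{2k}\dim\mathcal S$.

The signs $b_i=\operatorname{sign}(\cos\varphi_i)$ are independent and uniform, and $E[\cos\varphi_i\mid b_i]=2b_i/\pi$. Symmetrization and Jensen's inequality give
$$E\Phi(\epsilon)^{2k}\le2^{2k}E\Phi\big((b_i\epsilon_i)_i\big)^{2k}\le\pi^{2k}E\Phi(\operatorname{Re}w)^{2k}.$$
Combining this with (16), (17) and $k!\le k^k$ proves the lemma. $\square$

### Proof of Theorem 3

Let $z^*$ be the vector of values of $g^*$ on $V$. Let $z^\circ$ be a nearest point to $z^*$ in the closure of $\mathcal F$, and put $b=\|z^\circ-z^*\|_2$. By (6), $b/\sqrt{n_V}$ is at most the infimum in the theorem.

Evaluation at $z^\circ$ is a pseudo-expectation, so the selected $\tau$ is at most $\|z^\circ-y\|_2^2+\sigma^2$. Put
$$A=\|\Delta\|_2^2,\qquad F=2\langle y-z^\circ,\Delta\rangle+\sigma^2 .$$
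Then $F-A=\|z^\circ-y\|_2^2+\sigma^2-\|z-y\|_2^2$. By (7),

$$\tilde E[f^2(F-A)]\ge0\quad\text{whenever }\deg f\le2k-1. \tag{18}$$

Since $A^{2k-1}$ is a sum of squares of such polynomials, $\tilde EA^{2k}\le\tilde E[A^{2k-1}F]$. The binary form
$$(2k-1)A^{2k}-2kA^{2k-1}F+F^{2k}$$
is nonnegative, so it is a sum of squares of forms of degree $k$ in $(A,F)$. These two facts give $\tilde EA^{2k}\le\tilde EF^{2k}$.

Also $(\tilde EA^k)^2\le\tilde EA^{2k}$. Since $y-z^\circ=\epsilon+(z^*-z^\circ)$, fact 1 and Lemma 3 yield
$$R^2\le[F]\le2\big(\Phi(\epsilon)+b\big)R+\sigma^2 .$$
Hence $R\le2\Phi(\epsilon)+2b+\sigma$.

Now use (18) with $f=1$, followed by fact 2:
$$
\begin{aligned}
\|\tilde Ez-z^*\|_2^2\le\tilde E\|z-z^*\|_2^2&\le b^2+2\tilde E\langle\epsilon,\Delta\rangle+\sigma^2\\
&\le b^2+2\Phi(\epsilon)R+\sigma^2\le\big(b+2\Phi(\epsilon)+\sigma\big)^2 .
\end{aligned}
$$
By Lemma 3 and Markov's inequality, $\Phi(\epsilon)\le2e\pi t\sigma\sqrt{Jn_T/k}$ with probability at least $1-t^{-2k}$. Take square roots, divide by $\sqrt{n_V}$, and use $4e\pi+1<36$. $\square$

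### Proof of Theorem 4

Condition on $T$, and let the last of the $2N_0$ points be a fresh observation. Let $\mathcal L_1(z)$ and $\mathcal L_2(z)$ be the mean squared errors on the two halves, and let $\hat z$ be the selected vector. The procedure treats the points of the second half symmetrically, so $E(y-\bar g_k(x))^2=E\mathcal L_2(\hat z)$.

The values $z^\lambda$ of any fit bounded by $B$ lie in $\mathcal K$. Therefore
$$E\mathcal L_2(\hat z)\le E\mathcal L_1(z^\lambda)+E\sup_{z\in\mathcal K}\big(\mathcal L_2(z)-\mathcal L_1(z)\big).$$

Permuting the observations permutes the coordinates of $\mathcal K$. We may thus swap observations $i$ and $N_0+i$ independently at random. This bounds the last term by the sum of the Rademacher averages of the loss over the two halves.

The loss is $4B$-Lipschitz on $[-B,B]$. By the contraction inequality (Ledoux & Talagrand 1991), each average is at most $CBN_0^{-1}E\sup_{z\in\mathcal K}\langle w,z\rangle$, where $w$ has independent signs on one half and zeros on the other.

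Lemma 3 with $z^\circ=0$ and $\sigma=1$ bounds this expected supremum by $CB\sqrt{N_0Jn_T/k}$. Subtracting $E\epsilon^2$ from both sides and taking the infimum over $\lambda$ proves the theorem. $\square$
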